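\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs,float}
\usepackage{algorithm,algorithmic}
\usepackage[shortlabels]{enumitem}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\crefname{subsection}{Section}{Sections}
\Crefname{subsection}{Section}{Sections}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\arsinh}{arcsinh}
\newcommand{\Ee}{\mathbb E}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Prr}{\mathbb P}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\PT}{\mathcal P_T}
\newcommand{\brho}{\bm{\rho}}
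\newcommand{\brhostar}{\bm{\rho}_\star}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bXi}{\bm{\Xi}}
\newcommand{\bB}{\bm B}
\newcommand{\bE}{\bm E}
\newcommand{\bG}{\bm G}
\newcommand{\bH}{\bm H}
\newcommand{\bI}{\bm I}
\newcommand{\bJ}{\bm J}
\newcommand{\bP}{\bm P}
\newcommand{\bS}{\bm S}
\newcommand{\bW}{\bm W}
\newcommand{\bX}{\bm X}
\newcommand{\bZ}{\bm Z}

\title{Quantized Low-Rank Quantum State Tomography:\\
A Short Proof of Recovery by Tensor Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Cai, Huang and You that
a low-rank quantum state can be recovered from finite-bit Pauli responses, both
by least squares and by Riemannian gradient descent. The original proof quotes
the restricted isometry property of random Pauli measurements, which rests on
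Gaussian chaining and entropy duality. We derive that property from the matrix
Bernstein inequality, applied to several copies of a state, without any net or
covering number. The recovery guarantees follow at full strength, with the
requirement of $rd\log^7d$ Pauli settings lowered to $rd\log^3d$. The analysis
of the hyperbolic quantizer reduces to one identity, which also shows that this
quantizer is exactly minimax.
\end{abstract}

\section{Introduction}\label{sec:intro}
Quantum state tomography (QST) is the problem of estimating a $d\times d$
density matrix from measurements of its copies. For a state of rank $r$, about
$rd$ random Pauli observables suffice, up to logarithmic factors
\cite{gross,liu}. Cai, Huang and You \cite{chy} recently showed that the
accuracy of low-rank QST survives when each averaged response is rounded to a
few bits. They introduced an unbiased quantizer, \textit{HyperQuant}, and a
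Riemannian gradient method, \textit{QuantRGD}. Their main theorem
\cite[Theorem~5]{chy} states that QuantRGD converges linearly to the error level
of unquantized data. Its statistical counterpart \cite[Theorem~3]{chy} gives the
same accuracy for every rank-constrained least-squares solution.

The deepest step in both proofs is the restricted isometry property (RIP) of the
Pauli sampling operator, which is quoted from Liu \cite{liu}. Liu's argument
passes through symmetrization, comparison with a Gaussian process, Dudley's
integral, an entropy duality estimate for uniformly convex spaces \cite{gmpt},
and concentration in a Banach space. Its bound of $rd\log^6d$ settings is the one
recorded in the recent survey \cite{qwz}, and we know of no simpler proof in the
literature. The noise, by contrast, is handled in \cite{chy} by the matrix
Bernstein inequality. It is natural to ask \textit{whether that inequality can
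also supply the restricted isometry.}

It can, by the following observation. Measure a Pauli observable $\bP$ on $L$
copies of a state $\bsigma$, and test whether the average outcome exceeds a
threshold in modulus. The probability of passing is a nonlinear function of
$\Tr(\bP\bsigma)$, but it equals $\Tr(\bB(\bP)\bsigma^{\otimes L})$ for a matrix
$\bB(\bP)$ that does not depend on $\bsigma$. One concentration bound for
$\bB(\bP)$ therefore controls all states at once. Averaging the passing
probabilities over thresholds approximates $\Tr(\bP\bsigma)^2$, and the RIP
follows.

The closest earlier arguments are those of Bourgain \cite{bourgain} and of Haviv
and Regev \cite{hr} for sparse vectors and subsampled Fourier matrices; see
\cite{bik} for a recent sharper bound in that setting. We take from them the idea
of treating coefficients of size $t$ with about $t^{-2}$ samples. They draw these
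samples from the coordinates of the vector, following Maurey, and take a union
bound over the possible draws. Low-rank matrices have no common eigenbasis from
which to draw, and here the tensor power replaces both steps. Quantum encodings
and tensor powers have served related purposes in coding theory \cite{kdw}, in
the learning of states \cite{aaronson}, and in Gaussian width estimates
\cite{bg}.

Once the RIP is available, we keep the plan of \cite{chy}: a noise bound, a
spectral initialization, and a local contraction of the kind developed in
\cite{wei,hsu}. Each is proved below in shortened form. Apart from textbook
linear algebra, we quote only the inequalities of Hoeffding and matrix Bernstein.
\Cref{tab:intro} compares the two proofs.

\begin{table}[H]
\centering
\caption{Ingredients of the original proof and of the present one.}
\label{tab:intro}
\small
\renewcommand{\arraystretch}{1.2}
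\begin{tabular}{l|ll}
\toprule
Step & Cai, Huang and You \cite{chy} & This paper\\
\midrule
Pauli RIP & chaining and entropy duality, via \cite{liu}
  & Bernstein on tensor powers\\
Settings for the RIP & $rd\log^7d$ & $rd\log^3d$\\
Quantizer variance & separate upper and lower estimates & one identity\\
Pure-state distortion & mixture of Haar states, Beta densities
  & one explicit state\\
Rank of the iterates & optimality conditions on the simplex
  & read off from the error bound\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Main contributions}
The model and the algorithms are those of \cite{chy}. Our contributions concern
their analysis.
\begin{enumerate}[(i)]
\item We prove the Pauli RIP with $\mathcal O(rd\log^3d)$ settings in about one
page. See \Cref{sec:proof-rip}.
\item We deduce both recovery theorems of \cite{chy}, with the same error bounds
and contraction factor, under weaker conditions on the number of settings. See
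\Cref{sec:ls,sec:rgd}.
\item We find the exact minimax weighted variance of a quantizer, and we give an
elementary proof of the pure-state distortion bound. Thus all five theorems of
\cite{chy} are reproved. See \Cref{sec:model}.
\end{enumerate}

\paragraph{Notation}
Matrices are set in bold. The operator, Frobenius, and nuclear norms are
$\norm{\cdot}_{\op}$, $\norm{\cdot}_{\F}$, and $\norm{\cdot}_*$. Hermitian
matrices carry the inner product $\ip{\bX}{\bZ}=\Tr(\bX\bZ)$ and the Loewner
order $\preceq$, and $\lambda_r(\bX)$ is the $r$-th largest eigenvalue. We often
use $\abs{\ip{\bX}{\bZ}}\le\norm{\bX}_{\op}\norm{\bZ}_*$, together with
$\norm{\bZ}_*\le\sqrt s\norm{\bZ}_{\F}$ when $\bZ$ has rank at most $s$.
Logarithms are natural, and $f\lesssim g$ means $f\le Cg$ for an absolute
constant $C$.

\section{Observation Model and Exact Quantization Bounds}\label{sec:model}
This section recalls the model of \cite{chy} and states the bounds on the
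quantizer. Recovery uses only the upper bound in \Cref{thm:weighted}.

\subsection{Problem setup}
Let $d=2^n\ge2$ and $1\le r\le d$. Let $\D_r$ be the set of positive
semidefinite $d\times d$ matrices with trace one and rank at most $r$, and let
$\brhostar\in\D_r$ be unknown. Throughout, $\bP$ is uniform on the $d^2$ Pauli
observables $\{I,X,Y,Z\}^{\otimes n}$. For Hermitian $\bH$, write
$x_{\bH}=\Tr(\bP\bH)$. Then $\bP^2=\bI$, and orthogonality of the Pauli basis
gives
\begin{equation}\label{eq:isotropy}
d\,\Ee[x_{\bH}\bP]=\bH,\qquad d\,\Ee x_{\bH}^2=\norm{\bH}_{\F}^2.
\end{equation}
The data consist of $M$ independent batches. In batch $i$, a setting $\bP_i$ is
drawn with the law of $\bP$ and measured on $\ell$ copies of $\brhostar$. Given
$\bP_i$, the outcomes are independent signs with mean $\Tr(\bP_i\brhostar)$.
Their average $\overline Y_i$ is quantized using fresh randomness, and the
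decoder sees $\bP_i$ and $\widetilde Y_i=Q(\overline Y_i)$. In total, $N=M\ell$
copies are used. By \eqref{eq:isotropy},
\begin{equation}\label{eq:nu}
\Ee\overline Y_i^2=\frac1\ell+\Bigl(1-\frac1\ell\Bigr)\frac{\Tr(\brhostar^2)}d
\le\nu_{\ell,d}:=\frac1\ell\Bigl(1+\frac{\ell-1}d\Bigr).
\end{equation}

\subsection{HyperQuant and its exact minimax property}
\begin{definition}[\cite{chy}]
Let $K\ge2$. A \emph{mean-preserving $K$-level quantizer} is a random map $Q$
from $[-1,1]$ to levels $-1=q_0<\dots<q_{K-1}=1$ such that $\Ee Q(x)=x$ for all
$x$. We write $R_Q(x)$ for the variance of $Q(x)$. For $\nu>0$, put
\[
A_\nu=\arsinh(\nu^{-1/2}),\qquad h_\nu=\frac{A_\nu}{K-1}.
\]
The quantizer $Q_\nu$ has levels $q_j=\sqrt\nu\sinh(2jh_\nu-A_\nu)$ and rounds
$x\in[q_j,q_{j+1}]$ to one of the two endpoints, without bias.
\emph{HyperQuant} is $Q_\nu$ with $\nu=\nu_{\ell,d}$.
\end{definition}

Infima over $Q$ below range over mean-preserving $K$-level quantizers.

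\begin{theorem}\label{thm:weighted}
For every $K\ge2$ and $\nu>0$,
\[
\inf_Q\sup_{\abs x\le1}\frac{R_Q(x)}{x^2+\nu}
=\sup_{\abs x\le1}\frac{R_{Q_\nu}(x)}{x^2+\nu}=\sinh^2h_\nu .
\]
\end{theorem}
The proof appears in \Cref{sec:proof-weighted}. Since
$h^2\le\sinh^2h\le e^{4h}h^2$, this contains \cite[Theorem~1]{chy}. The next
result concerns exact Pauli coefficients of pure states.

\begin{theorem}\label{thm:pure}
For every $K\ge2$,
\[
\frac{\log^2d}{128\,d(K-1)^2}
\le\inf_Q\sup_{\brho\in\D_1}\Ee R_Q(x_{\brho})
\le\frac2d\sinh^2\Bigl(\frac{\arsinh\sqrt d}{K-1}\Bigr).
\]
\end{theorem}
The proof appears in \Cref{sec:proof-pure}. For $d\ge8$ and
$K\ge2\arsinh\sqrt d+1$, the right side is at most $4\log^2d/(d(K-1)^2)$, which
gives \cite[Theorem~2]{chy}.

\section{Least-Squares Recovery from Quantized Responses}\label{sec:ls}
From now on the responses come from HyperQuant. Define the sampling operator and
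the loss by
\[
\A_M(\bX)=\sqrt{\frac dM}\,\bigl(\Tr(\bP_i\bX)\bigr)_{i=1}^M,\qquad
\mathcal L_M(\bX)=\frac d{2M}\sum_{i=1}^M
\bigl(\Tr(\bP_i\bX)-\widetilde Y_i\bigr)^2 .
\]
Shot noise and rounding enter the error bound through
\begin{equation}\label{eq:V}
V=\frac1\ell+2\nu\sinh^2h_\nu,\qquad\nu=\nu_{\ell,d}.
\end{equation}

\begin{theorem}\label{thm:ls}
There is an absolute constant $C_1$ with the following property. If
$\brhostar\in\D_r$ and $M\ge C_1rd\log^3d$, then with probability at least
$1-d^{-10}$, every minimizer $\widehat{\brho}_{\rm LS}$ of $\mathcal L_M$ over
$\D_r$ obeys
\[
\norm{\widehat{\brho}_{\rm LS}-\brhostar}_{\F}
\le C_1d\sqrt r\max\Bigl\{\sqrt{\frac{V\log d}M},\frac{\log d}M\Bigr\}.
\]
\end{theorem}
The proof appears in \Cref{sec:proof-ls}. The result implies
\cite[Theorem~3]{chy}, because $\log^3d\le5\log^7d$ and $V$ is at most the
quantity $V_{\ell,K,d}=1/\ell+2\nu e^{4h_\nu}h_\nu^2$ used there.

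\begin{remark}\label{rem:bits}
\textit{Bit--shot matching.} The bit--shot condition of \cite{chy} is
$K\ge CA_\nu\sqrt{\ell\nu}$, where $\nu=\nu_{\ell,d}$ and the constant $C$ is
large enough that $V_{\ell,K,d}\le2/\ell$. We use only its consequence
\begin{equation}\label{eq:matching}
V\le2/\ell .
\end{equation}
For this, $C=4$ suffices: then $h_\nu\le1/(2\sqrt{\ell\nu})\le1/2$, so
$\sinh^2h_\nu\le2h_\nu^2\le1/(2\ell\nu)$.
\end{remark}

\section{Riemannian Recovery from Quantized Responses}\label{sec:rgd}
We now turn to the algorithm and to the main theorem.

\subsection{The QuantRGD iteration}
Let $\bX$ be Hermitian of rank $r$, and let $\bJ$ be the orthogonal projector
onto its kernel. The orthogonal projection onto the tangent space $T_{\bX}$ of
the rank-$r$ Hermitian matrices is
\[
\mathcal P_{T_{\bX}}(\bZ)=\bZ-\bJ\bZ\bJ=(\bI-\bJ)\bZ+\bJ\bZ(\bI-\bJ).
\]
In particular, tangent matrices have rank at most $2r$. Let $\Pi_{\D_r}$ return a
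nearest point of $\D_r$ in Frobenius norm, and let $\mathcal H_r$ truncate a
Hermitian matrix to its $r$ eigenvalues of largest modulus. \Cref{alg:rgd}
recalls the method.

\begin{algorithm}[H]
\caption{QuantRGD \cite{chy}}\label{alg:rgd}
\begin{algorithmic}[1]
\STATE $\widetilde{\brho}_0=\frac dM\sum_{i=1}^M\widetilde Y_i\bP_i$ and
$\brho_0=\mathcal H_r(\widetilde{\brho}_0)$
\FOR{$k=0,1,\ldots$}
\STATE $\bG_k=\mathcal P_{T_{\brho_k}}(\nabla\mathcal L_M(\brho_k))$
\STATE $\alpha_k=\norm{\bG_k}_{\F}^2/\norm{\A_M(\bG_k)}_2^2$, read as $1$ if
$\bG_k=\bm0$
\STATE $\brho_{k+1}=\Pi_{\D_r}(\brho_k-\alpha_k\bG_k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence guarantees}
The first statement concerns the initializer and contains
\cite[Theorem~4]{chy}.

\begin{theorem}\label{thm:init}
Let $\brhostar\in\D_r$ have rank $r$, and put
$\omega=\norm{\widetilde{\brho}_0-\brhostar}_{\op}$. With probability at least
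$1-d^{-12}$,
\[
\omega\lesssim\sqrt{\frac{d\Tr(\brhostar^2)\log d}M}
+d\sqrt{\frac{V\log d}M}+\frac{d\log d}M .
\]
Moreover, $\norm{\brho_0-\brhostar}_{\F}\le2\sqrt{2r}\,\omega$, and $\brho_0$ is
positive semidefinite of rank $r$ whenever $\omega<\lambda_r(\brhostar)/2$.
\end{theorem}

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $C_2$ with the following property. Let
$\brhostar\in\D_r$ have rank $r$, assume \eqref{eq:matching}, and let
\begin{equation}\label{eq:resources}
M\ge C_2\max\Bigl\{rd\log^3d,\
\frac{rd\Tr(\brhostar^2)\log d}{\lambda_r^2(\brhostar)}\Bigr\},\qquad
N\ge C_2\frac{rd^2\log d}{\lambda_r^2(\brhostar)} .
\end{equation}
Then, with probability at least $1-d^{-10}$, every iterate of \Cref{alg:rgd} has
rank $r$ and obeys
\[
\norm{\brho_k-\brhostar}_{\F}\le4^{-k}\norm{\brho_0-\brhostar}_{\F}
+C_2d\sqrt r\Bigl[\sqrt{\frac{\log d}N}+\frac{\log d}M\Bigr].
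\]
\end{theorem}
The proofs appear in \Cref{sec:proof-init,sec:proof-main}. By \Cref{rem:bits},
\Cref{thm:main} implies \cite[Theorem~5]{chy}. That statement has $\log^7d$ in
place of $\log^3d$. It also assumes
$M\gtrsim d\sqrt r\log d/\lambda_r(\brhostar)$, which already follows from
\eqref{eq:resources}.

\section{Proofs of Main Results}\label{sec:proofs}
The theorems are proved in the order stated, from two standard inequalities.
Hoeffding's inequality \cite{hoeffding} says that the average of $L$ independent
signs differs from its mean by $t$ or more with probability at most
$2e^{-Lt^2/2}$. The second is \cite[Theorem~1.4]{tropp}, applied to the matrices
$\pm(\bX_i-\Ee\bX)$, whose norms are at most $2R$.

\begin{lemma}[Matrix Bernstein]\label{lem:bernstein}
Let $\bX_1,\dots,\bX_M$ be independent copies of a random Hermitian $D\times D$
matrix $\bX$ with $\norm{\bX}_{\op}\le R$ and $\Ee\bX^2\preceq v\bI$. Let
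$\eta\in(0,1)$ and $u=\log(2D/\eta)$. With probability at least $1-\eta$,
\[
\Bigl\lVert\frac1M\sum_{i=1}^M\bX_i-\Ee\bX\Bigr\rVert_{\op}
\le2\sqrt{\frac{vu}M}+\frac{2Ru}M .
\]
\end{lemma}

\subsection{Proof of \Cref{thm:weighted}}\label{sec:proof-weighted}
\begin{proof}
Let $x\in[q_j,q_{j+1}]$. As in \cite{chy}, taking the expectation of
$(Q(x)-q_j)(Q(x)-q_{j+1})\ge0$ gives
\begin{equation}\label{eq:cell}
R_Q(x)\ge(x-q_j)(q_{j+1}-x),
\end{equation}
with equality if $Q$ rounds to the two endpoints. Write these endpoints as
$\sqrt\nu\sinh(c\mp h)$. Their sum is $2\sqrt\nu\sinh c\cosh h$ and their product
is $\nu(\sinh^2c-\sinh^2h)$, so
\[
(x-q_j)(q_{j+1}-x)=(x^2+\nu)\sinh^2h-\bigl(x\cosh h-\sqrt\nu\sinh c\bigr)^2 .
\]
Where the last square vanishes the left side is positive, so that point lies in
the cell. Hence the maximum of $(x-q_j)(q_{j+1}-x)/(x^2+\nu)$ over the cell is
exactly $\sinh^2h$. The $K-1$ half-widths $h$ add up to $A_\nu$. Thus one of them
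is at least $h_\nu$, and for $Q_\nu$ all of them equal $h_\nu$.
\end{proof}

\subsection{Proof of \Cref{thm:pure}}\label{sec:proof-pure}
This proof is not needed for the recovery theorems.
\begin{proof}
The upper bound follows from \eqref{eq:isotropy} and \Cref{thm:weighted} with
$\nu=1/d$. For the lower bound, fix $Q$. Its levels cut $[d^{-1/2},1]$ into at
most $K-1$ intervals, so one of them is $[xe^{-w},xe^w]$ with
$w\ge\log d/(4(K-1))$. By \eqref{eq:cell},
$R_Q(x)\ge2x^2(\cosh w-1)\ge x^2w^2$. It remains to find a pure state with
$\Prr(x_{\brho}=x)\ge1/(8dx^2)$.

Choose $k\in\{0,\dots,n-1\}$ with $1/2\le2^kx^2\le1$, and $\theta$ with
$\sin2\theta=2^{k/2}x$. With $|+\rangle=(|0\rangle+|1\rangle)/\sqrt2$, set
\[
\phi_0=|0\rangle^{\otimes(n-1)},\qquad
\phi_1=|+\rangle^{\otimes k}\otimes|0\rangle^{\otimes(n-1-k)},\qquad
\psi_\pm=\cos\theta\,|0\rangle\otimes\phi_0\pm\sin\theta\,|1\rangle\otimes\phi_1 .
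\]
For each of the $2^kd/2$ matrices
$\bP'\in\{I,X,Y,Z\}^{\otimes k}\otimes\{I,Z\}^{\otimes(n-1-k)}$, the number
$z=\phi_0^\dagger\bP'\phi_1$ is $2^{-k/2}$ times a power of $\mathrm i$. The
expectations of $X\otimes\bP'$ and $Y\otimes\bP'$ in $\psi_\pm$ are
$\pm\sin2\theta\operatorname{Re}z$ and $\pm\sin2\theta\operatorname{Im}z$, and
one of these four numbers equals $x$. Hence one of the two states has at least
$2^kd/4\ge d/(8x^2)$ of its $d^2$ Pauli coefficients equal to $x$.
\end{proof}

\subsection{Restricted isometry by tensor powers}\label{sec:proof-rip}
For a function $f$ of $\bP$, write $\Eh f=\frac1M\sum_if(\bP_i)$. For
$x\in[-1,1]$, let $p_{L,t}(x)$ be the probability that the average of $L$
independent signs with mean $x$ has modulus at least $t$. The first lemma is the
source of all uniformity in this paper.

\begin{lemma}\label{lem:lift}
Fix an integer $L\ge1$, a threshold $t>0$, and $\epsilon,\eta\in(0,1)$. Put
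$p=p_{L,t}$ and $u=\log(2(2d)^L/\eta)$. With probability at least $1-\eta$, every
Hermitian $\bH$ with $\norm{\bH}_*=1$ obeys
\[
\abs{\Eh p(x_{\bH})-\Ee p(x_{\bH})}
\le\epsilon\,\Ee p(x_{\bH})+\frac{16u}{\epsilon M}.
\]
\end{lemma}
\begin{proof}
Split $\bH=\bH_+-\bH_-$ into its positive and negative parts. Then
$\bsigma=\bH_+\oplus\bH_-$ is a density matrix of order $2d$. The projectors
$\bE_{\pm1}=\frac12\bigl(\bI\pm(\bP\oplus(-\bP))\bigr)$ add up to $\bI$ and
satisfy $\Tr(\bE_{\pm1}\bsigma)=(1\pm x_{\bH})/2$. Therefore the matrix
\[
\bB=\sum_{\substack{y\in\{-1,1\}^L\\ \abs{y_1+\dots+y_L}\ge Lt}}
\bE_{y_1}\otimes\dots\otimes\bE_{y_L},
\]
which has order $(2d)^L$ and depends on $\bP$ but not on $\bH$, satisfies
\begin{equation}\label{eq:linearize}
\bm0\preceq\bB\preceq\bI,\qquad\Tr(\bB\bsigma^{\otimes L})=p(x_{\bH}).
\end{equation}
To obtain a relative error we normalize $\bB$ by its mean, in the usual way. Let
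$\gamma=16u/(\epsilon^2M)$, $\bS=\Ee\bB+\gamma\bI$, and
$\bX=\bS^{-1/2}\bB\bS^{-1/2}$. Then $\bm0\preceq\bX\preceq\gamma^{-1}\bI$ and
$\Ee\bX^2\preceq\gamma^{-1}\Ee\bX\preceq\gamma^{-1}\bI$. By
\Cref{lem:bernstein}, with probability at least $1-\eta$ we have
$\norm{\Eh\bX-\Ee\bX}_{\op}\le\epsilon/2+\epsilon^2/8\le\epsilon$, and hence
\[
-\epsilon\bS\preceq\Eh\bB-\Ee\bB\preceq\epsilon\bS .
\]
This event does not involve $\bH$. Take the trace against $\bsigma^{\otimes L}$
and use \eqref{eq:linearize}.
\end{proof}

Let $\delta_s$ be the least $\delta$ such that
$\bigl|\norm{\A_M(\bH)}_2^2-\norm{\bH}_{\F}^2\bigr|\le\delta\norm{\bH}_{\F}^2$
for all Hermitian $\bH$ of rank at most $s$.

\begin{lemma}[Pauli RIP]\label{lem:rip}
There is an absolute constant $c_1$ such that, for $s\ge1$, $\delta\in(0,1)$, and
$M\ge c_1\delta^{-4}sd\log^3(d/\delta)$, we have $\delta_s\le\delta$ with
probability at least $1-d^{-12}$.
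\end{lemma}
\begin{proof}
We may assume $s\le d$. Put $\epsilon=\delta/16$ and
$m=\lceil d^2/\epsilon\rceil$, and define
\[
t_j=\sqrt{\frac jm},\qquad
L_j=\Bigl\lceil\frac{2\log(2m)}{\epsilon^2t_j^2}\Bigr\rceil
\quad(1\le j\le m),\qquad
F=\frac1m\sum_{j=1}^mp_{L_j,t_j}.
\]

We first check that $F(x)$ is close to $x^2$. By Hoeffding's inequality, an
average of $L_j$ signs lies within $\epsilon t_j$ of its mean with probability at
least $1-1/m$. Hence
\[
\mathbf 1\{\abs x\ge(1+\epsilon)t_j\}-\frac1m\le p_{L_j,t_j}(x)
\le\mathbf 1\{\abs x\ge(1-\epsilon)t_j\}+\frac1m .
\]
Averaging over $j$ gives
$x^2/(1+\epsilon)^2-2/m\le F(x)\le x^2/(1-\epsilon)^2+1/m$, and so
\begin{equation}\label{eq:square}
\abs{F(x)-x^2}\le3\epsilon x^2+2/m\qquad\text{for }\abs x\le1 .
\end{equation}

Next apply \Cref{lem:lift} to each pair $(L_j,t_j)$ with $\eta=d^{-12}/m$. The
corresponding values of $u$ satisfy $u_j\lesssim L_j\log m$, and summing the
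harmonic series gives $\frac1m\sum_jL_j\lesssim\epsilon^{-2}\log^2m$. The average
of the additive errors $16u_j/(\epsilon M)$ is thus
$\lesssim\log^3m/(\epsilon^3M)$, and it is at most $\epsilon/(sd)$ if $c_1$ is
large. So, with probability at least $1-d^{-12}$,
\begin{equation}\label{eq:F}
\abs{\Eh F(x_{\bH})-\Ee F(x_{\bH})}\le\epsilon\,\Ee F(x_{\bH})+\frac\epsilon{sd}
\qquad\text{whenever }\norm{\bH}_*=1 .
\end{equation}

Finally, let $\bH\ne\bm0$ have rank at most $s$, and scale it so that
$\norm{\bH}_*=1$. Put $a=\Ee x_{\bH}^2=\norm{\bH}_{\F}^2/d$ and
$\widehat a=\Eh x_{\bH}^2=\norm{\A_M(\bH)}_2^2/d$. Then $a\ge1/(sd)$, and in
particular $1/m\le\epsilon a$. Writing $F$ for $F(x_{\bH})$, we obtain from
\eqref{eq:square} and \eqref{eq:F}, in turn,
\[
\abs{\Ee F-a}\le5\epsilon a,\qquad
\abs{\Eh F-\Ee F}\le3\epsilon a,\qquad
\abs{\widehat a-\Eh F}\le3\epsilon\widehat a+2\epsilon a .
\]
Adding these gives
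$\abs{\widehat a-a}\le13\epsilon a+3\epsilon\abs{\widehat a-a}$. Since
$\epsilon\le1/16$, we conclude that
$\abs{\widehat a-a}\le16\epsilon a=\delta a$.
\end{proof}

\subsection{Proof of \Cref{thm:ls}}\label{sec:proof-ls}
Set $\xi_i=\widetilde Y_i-\Tr(\bP_i\brhostar)$, so that $\abs{\xi_i}\le2$. The
rounding error has mean zero given $\bP_i$ and $\overline Y_i$. Hence, by
\Cref{thm:weighted} and \eqref{eq:nu},
\begin{equation}\label{eq:xi}
\Ee[\xi_i\mid\bP_i]=0,\qquad
\Ee\xi_i^2\le\frac1\ell+\Ee R_{Q_\nu}(\overline Y_i)\le V .
\end{equation}
Let $\bXi=\frac dM\sum_i\xi_i\bP_i$. Expanding the loss gives
\begin{equation}\label{eq:expand}
\mathcal L_M(\brhostar+\bDelta)-\mathcal L_M(\brhostar)
=\tfrac12\norm{\A_M(\bDelta)}_2^2-\ip{\bXi}{\bDelta}.
\end{equation}
The matrices $d\xi_i\bP_i$ have mean zero, and \Cref{lem:bernstein} applies to
them with $R=2d$ and $v=d^2V$. With probability at least $1-d^{-12}$, therefore,
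\begin{equation}\label{eq:noise}
\zeta:=\sqrt{2r}\,\norm{\bXi}_{\op}
\lesssim d\sqrt r\Bigl[\sqrt{\frac{V\log d}M}+\frac{\log d}M\Bigr].
\end{equation}

\begin{proof}[Proof of \Cref{thm:ls}]
For $C_1$ large, \Cref{lem:rip} shows that $\delta_{2r}\le1/2$ and
\eqref{eq:noise} hold together with probability at least
$1-2d^{-12}\ge1-d^{-10}$. The error
$\bDelta=\widehat{\brho}_{\rm LS}-\brhostar$ has rank at most $2r$ and makes
\eqref{eq:expand} nonpositive. Thus
$\frac14\norm{\bDelta}_{\F}^2\le\ip{\bXi}{\bDelta}\le\zeta\norm{\bDelta}_{\F}$,
and $\norm{\bDelta}_{\F}\le4\zeta$.
\end{proof}

\subsection{Proof of \Cref{thm:init}}\label{sec:proof-init}
In the rest of the paper $\lambda=\lambda_r(\brhostar)>0$. For Hermitian $\bX$ of
rank at most $r$,
\begin{equation}\label{eq:rank}
\norm{\bX-\brhostar}_{\op}<\lambda\quad\Longrightarrow\quad
\bX\text{ is positive semidefinite of rank }r .
\end{equation}
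Indeed, the quadratic form of $\bX$ is then positive definite on the range of
$\brhostar$, so $\bX$ has $r$ positive eigenvalues.

\begin{proof}[Proof of \Cref{thm:init}]
By \eqref{eq:isotropy} and \eqref{eq:xi}, the matrices $d\widetilde Y_i\bP_i$
have mean $\brhostar$, and $\Ee\widetilde Y_i^2\le\Tr(\brhostar^2)/d+V$. The
bound on $\omega$ is \Cref{lem:bernstein} with $R=d$ and
$v=d\Tr(\brhostar^2)+d^2V$. Since $\brho_0$ is a best approximation of rank at
most $r$ to $\widetilde{\brho}_0$ in operator norm,
$\norm{\brho_0-\brhostar}_{\op}\le2\omega$. This difference has rank at most
$2r$, which gives the Frobenius bound, and \eqref{eq:rank} gives the last claim.
\end{proof}

\subsection{Proof of \Cref{thm:main}}\label{sec:proof-main}
Write $e_k=\norm{\brho_k-\brhostar}_{\F}$. The following deterministic step
condenses the contraction arguments of \cite{wei,chy}; the estimate
\eqref{eq:normal} in its proof is that of \cite[Lemma~4.1]{wei}.

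\begin{lemma}\label{lem:step}
If $\delta_{4r}\le1/64$ and $e_k\le\lambda/16$, then $\brho_k$ has rank $r$ and
$e_{k+1}\le e_k/4+3\zeta$.
\end{lemma}
\begin{proof}
The rank is $r$ by \eqref{eq:rank}. Let $\bDelta=\brho_k-\brhostar$ and
$T=T_{\brho_k}$, and let $\bJ$ project onto the kernel of $\brho_k$. We have
$\bJ\brhostar=-\bJ\bDelta$, and $\brhostar=\brhostar\brhostar^+\brhostar$, where
the pseudoinverse $\brhostar^+$ has operator norm $1/\lambda$. Hence
\begin{equation}\label{eq:normal}
\norm{\bDelta-\PT\bDelta}_{\F}=\norm{\bJ\brhostar\bJ}_{\F}
=\norm{\bJ\bDelta\brhostar^+\bDelta\bJ}_{\F}\le e_k^2/\lambda\le e_k/16 .
\end{equation}
By \eqref{eq:expand}, $\bG_k=\PT(\A_M^*\A_M\bDelta-\bXi)$. For $\bZ\in T$ with
$\norm{\bZ}_{\F}=1$, it follows that
\[
\ip{\bZ}{\bG_k-\PT\bDelta}
=\ip{\bZ}{\A_M^*\A_M\bDelta-\bDelta}-\ip{\bZ}{\bXi}\le e_k/64+\zeta .
\]
Here the first term is bounded by polarization, that is, by applying the RIP to
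$e_k\bZ\pm\bDelta$, which have rank at most $4r$. Thus
$\norm{\bG_k-\PT\bDelta}_{\F}\le e_k/64+\zeta$. The RIP for $\bG_k$ also gives
$\abs{1-\alpha_k}\le1/63$. The point $\bW=\brho_k-\alpha_k\bG_k$ satisfies
\[
\bW-\brhostar=(\bDelta-\PT\bDelta)+(1-\alpha_k)\PT\bDelta
-\alpha_k(\bG_k-\PT\bDelta),
\]
and therefore
\[
\norm{\bW-\brhostar}_{\F}
\le\frac{e_k}{16}+\frac{e_k}{63}+\frac{64}{63}\Bigl(\frac{e_k}{64}+\zeta\Bigr)
\le\frac{e_k}8+\frac32\zeta .
\]
Since $\brho_{k+1}$ is at least as close to $\bW$ as $\brhostar$ is,
$e_{k+1}\le2\norm{\bW-\brhostar}_{\F}$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:main}]
Take $C_2\ge1$ large. By \Cref{lem:rip}, the bound $\delta_{4r}\le1/64$ holds
together with \eqref{eq:noise} and the conclusion of \Cref{thm:init} with
probability at least $1-3d^{-12}\ge1-d^{-10}$. On this event, since
$V/M\le2/N$,
\[
e_0+\zeta\lesssim\sqrt{\frac{rd\Tr(\brhostar^2)\log d}M}
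+d\sqrt{\frac{r\log d}N}+\frac{d\sqrt r\log d}M\le\frac{3\lambda}{\sqrt{C_2}} .
\]
The last inequality is \eqref{eq:resources}, combined with
$\Tr(\brhostar^2)\ge\lambda$ for the third term. For $C_2$ large we thus have
$e_0\le\lambda/16$ and $\zeta\le\lambda/64$. By \Cref{lem:step} and induction,
every $\brho_k$ has rank $r$ and $e_{k+1}\le e_k/4+3\zeta\le\lambda/16$. Summing
the geometric series gives $e_k\le4^{-k}e_0+4\zeta$, and \eqref{eq:noise} bounds
the last term as required.
\end{proof}

\section{Conclusion}
We reproved the recovery guarantees of Cai, Huang and You from the inequalities
of Hoeffding and matrix Bernstein. The main step was to write a threshold
probability as a linear function of a tensor power, so that a single operator
inequality covers all states. This removed chaining and entropy duality from the
proof and reduced the logarithmic factor in the number of settings from
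$\log^7d$ to $\log^3d$. We do not claim that the exponent $3$ is optimal. The
factor $\delta^{-4}$ in \Cref{lem:rip} is worse than the $\delta^{-2}$ of
\cite{liu}, but the recovery theorems use only fixed values of $\delta$.

{\small
\begin{thebibliography}{99}
\bibitem{aaronson} S.~Aaronson. The learnability of quantum states.
\emph{Proceedings of the Royal Society A}, 463:3089--3114, 2007.

\bibitem{bourgain} J.~Bourgain. An improved estimate in the restricted isometry
problem. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in
Mathematics 2116, pages 65--70. Springer, 2014.

\bibitem{bg} J.~Bri\"et and S.~Gopi. Gaussian width bounds with applications to
arithmetic progressions in random settings. \emph{International Mathematics
Research Notices}, 2020(22):8673--8696, 2020.

\bibitem{bik} W.~Burstein, A.~Iosevich, and B.~Krause. Fourier ratio and
restricted isometry via entropic descent. arXiv:2609.22568, 2026.

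\bibitem{chy} H.~Cai, L.~Huang, and J.~You. Quantized low-rank quantum state
tomography: Hyperbolic quantization and Riemannian least-squares recovery.
arXiv:2608.27503, 2026.

\bibitem{gross} D.~Gross, Y.-K. Liu, S.~T. Flammia, S.~Becker, and J.~Eisert.
Quantum state tomography via compressed sensing. \emph{Physical Review Letters},
105(15):150401, 2010.

\bibitem{gmpt} O.~Gu\'edon, S.~Mendelson, A.~Pajor, and N.~Tomczak-Jaegermann.
Majorizing measures and proportional subsets of bounded orthonormal systems.
\emph{Revista Matem\'atica Iberoamericana}, 24(3):1075--1095, 2008.

\bibitem{hr} I.~Haviv and O.~Regev. The restricted isometry property of
subsampled Fourier matrices. In \emph{Proceedings of SODA}, 2016.
arXiv:1507.01768.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded
random variables. \emph{Journal of the American Statistical Association},
58(301):13--30, 1963.

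\bibitem{hsu} M.-C. Hsu, E.-J. Kuo, W.-H. Yu, J.-F. Cai, and M.-H. Hsieh.
Quantum state tomography via nonconvex Riemannian gradient descent.
\emph{Physical Review Letters}, 132(24):240804, 2024.

\bibitem{kdw} I.~Kerenidis and R.~de~Wolf. Exponential lower bound for 2-query
locally decodable codes via a quantum argument. \emph{Journal of Computer and
System Sciences}, 69(3):395--420, 2004.

\bibitem{liu} Y.-K. Liu. Universal low-rank matrix recovery from Pauli
measurements. In \emph{Advances in Neural Information Processing Systems 24},
pages 1638--1646, 2011. arXiv:1103.2816.

\bibitem{qwz} Z.~Qin, M.~B. Wakin, and Z.~Zhu. Statistical and algorithmic
foundations of probing quantum systems with compressive measurements: A review.
arXiv:2605.27191, 2026.

\bibitem{tropp} J.~A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Foundations of Computational Mathematics}, 12(4):389--434, 2012.

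\bibitem{wei} K.~Wei, J.-F. Cai, T.~F. Chan, and S.~Leung. Guarantees of
Riemannian optimization for low rank matrix recovery. \emph{SIAM Journal on
Matrix Analysis and Applications}, 37(3):1198--1222, 2016.
\end{thebibliography}
}
\end{document}
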